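# The Smallest Admissible Divisor for the Variance of a Bounded Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variance of an unknown distribution on $[0,1]$ is to be estimated, under squared error loss, by dividing the sum of squared deviations of a sample of size $n$ by a positive constant. The infimum of the admissible divisors is shown to be $n+1-\lambda^{n+O(\sqrt n)}$, where $\lambda=4/(3\sqrt3)$. All divisors in an explicit, exponentially short interval about $n+1$ are admissible, and they remain so if the bounded range is replaced by a finite fourth moment. On $[0,1]$, the admissible divisors are found exactly for $n\le5$, and they all exceed $n$ for $n\ge6$. If only Bernoulli distributions are allowed and $n$ is large, every admissible divisor is exponentially close to $n+1$, at the same rate $\lambda$.

*AMS subject classifications.* Primary 62C15; Secondary 62G05.

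*Key words and phrases.* Admissible, nonparametric, sample variance, shrinkage, moment conditions, Chebyshev polynomials.

## 1. Introduction and Summary.

We study how far the sample variance must be shrunk before it can be an admissible estimate of the variance of an unknown distribution $F$. The setting is that of Ferguson and Kuo (1994), whose minimax estimates are shrunken sample variances.

Let $\mathbf X=(X_1,\dots,X_n)$, $n\ge2$, be a sample from $F$, and write $\mathcal F_I$ for the class of distributions supported in a set $I$. For estimating the mean of $F\in\mathcal F_{[0,1]}$ no shrinking is required, since the sample mean is admissible (Meeden, Ghosh and Vardeman (1985)).

For the variance, $\theta$, the situation is different. Let

$$S(\mathbf X)=\sum_{i=1}^n(X_i-\overline X_n)^2,\qquad \delta_c=S/c,\qquad c>0,$$

and let the risk be $R(F,\delta)=E_F(\delta-\theta)^2$. Yatracos (2005) showed that the unbiased divisor, $n-1$, is beaten by $n(n+1)/(n+2)$ at every nondegenerate $F$ with finite fourth moment. Meeden, Ghosh and Vardeman showed that the divisor $n+1$ is admissible. We ask where, between these values, admissibility begins.

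Let $c_n$ be the infimum of the $c$ for which $\delta_c$ is admissible on $\mathcal F_{[0,1]}$, and put

$$\lambda=\frac4{3\sqrt3}=.7698\cdots.$$

Our main result, obtained by combining Theorems 4.1 and 5.1, is that for an absolute constant $K$ and all $n\ge2$,

$$\frac{\lambda^n}{200\,n^4}\ \le\ n+1-c_n\ \le\ K\lambda^ne^{2\sqrt n}. \tag{1.1}$$

Thus the divisor $n+1$, familiar from normal theory, is never the smallest admissible one, but it is exponentially close to being so. A divisor below the range allowed by (1.1) is beaten by a single estimator at *every* nondegenerate $F\in\mathcal F_{[0,1]}$. It is therefore inadmissible in every submodel containing such an $F$.

For small samples the answer is exact. The values of $c_2,\dots,c_5$ are $2,\ 8/3,\ 4,\ 24/5$, and for these $n$ every $c\ge c_n$ is admissible (Theorem 5.2). For $n\ge6$, no $c\le n$ is admissible on $\mathcal F_{[0,1]}$ (Theorem 4.2). For the Bernoulli class $\mathcal F_{\{0,1\}}$ and large $n$, we also exclude large divisors: admissibility requires $|c-n-1|\le n^K\lambda^n$ (Theorem 4.3). All of these statements hold as well for the losses $(\delta-\theta)^2/\theta$ and $(\delta-\theta)^2/\theta^2$, with degenerate $F$ omitted.

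The proofs start from the identity

$$R(F,\delta_c)-R(F,\delta_c-g)=2E_F[(\delta_c-\theta)g]-E_Fg^2. \tag{1.2}$$

In Section 2, we express the first term on the right as a differential operator applied to $E_Fg$. In Section 3, we show that an admissible $\delta_c$ must be a Bayes rule in a problem in which some of the observations are fixed at or beyond the ends of the range.

In Section 4, we examine the resulting moment conditions on the prior. They involve powers of $\theta$ up to about $n/2$. A condition involving a power near $n$ would force $c\ge n+1$, and the rate $\lambda^n$ comes from the error in approximating that power by the lower ones. In Section 5, we prove admissibility near $n+1$ by means of a maximum principle and an inequality for polynomials in which the same constant appears.

The results have some limits. The dominating estimators come from a separation argument, and we do not estimate the size of the improvement. Our proofs of inadmissibility use the bounded range. For $n\ge6$, we do not determine which divisors above the interval of Theorem 5.1 are admissible on $\mathcal F_{[0,1]}$.

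The closest earlier work is that of Brown, Chow and Fong (1992), who proved that in the Bernoulli problem the divisor $n$ is admissible if and only if $n\le5$. Theorems 4.2 and 5.2 show that the cutoff is the same on $\mathcal F_{[0,1]}$. Deciding whether a given linear estimate of $\theta$ is Bayes through the moments of the prior is the approach of Ferguson and Kuo. The passage to the boundary in Lemma 5.1 is the stepwise Bayes idea of Johnson (1971) and Brown (1981). The use of differential inequalities to prove admissibility goes back to Hodges and Lehmann (1951), and the approximation in Lemma 4.1 is that of Newman and Rivlin (1976).

## 2. Two Moment Identities.

For later use, we allow some of the $n$ observations to be constants. Let $\mathbf z$ be a list of $n-m$ fixed numbers, and let $\mathbf X$ now be a sample of size $m$ from a distribution with bounded support. Write $\mu$ for its mean and $\mu_3,\mu_4$ for its central moments. The sum of squared deviations of all $n$ numbers is $S(\mathbf z,\mathbf X)$. Put

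$$A=\sum(z_i-\mu)^2,\qquad C=\sum(z_i-\mu),\qquad S_\mu=S(\mathbf z,\mu,\dots,\mu)=A-C^2/n .$$

Throughout, $\eta=c-n-1$.

Given $F$, let $F_{\beta,\gamma}$ have density $e^{\beta x+\gamma x^2}/Z(\beta,\gamma)$ with respect to $F$. Subscripts $\beta$ and $\gamma$ on other functions denote partial derivatives.

**Lemma 2.1.** *Let $k$ be bounded and $G(\beta,\gamma)=Ek(\mathbf X)$, where expectations and moments are taken under $F_{\beta,\gamma}$. Then*

$$E[nS(\mathbf z,\mathbf X)k]=[nS_\mu+m(n-1)\theta]G+nG_\gamma-2\Big(\sum z_i+m\mu\Big)G_\beta-G_{\beta\beta}. \tag{2.1}$$

*In particular, when $m=n$,*

$$nc\,E[(\delta_c-\theta)k]=nG_\gamma-(2n\mu G+G_\beta)_\beta-n\eta\theta G. \tag{2.2}$$

**Proof.** Differentiating $Z^mG$ in $\beta$ or $\gamma$ multiplies the integrand by $\sum X_i$ or $\sum X_i^2$. The left side of (2.1) is therefore

$$Z^{-m}\Big[n\Big(\sum z_i^2+\partial_\gamma\Big)-\Big(\sum z_i+\partial_\beta\Big)^2\Big](Z^mG).$$

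Both formulas follow on substituting $Z_\beta=\mu Z$, $Z_\gamma=(\theta+\mu^2)Z$ and $\mu_\beta=\theta$. ■

For any polynomial $P(\theta)$, define a function of $F$ by

$$\mathcal KP=[nS_\mu+(m(n-1)-nc)\theta]P+[(n-1)\mu_4-(n-3)\theta^2-2C\mu_3]P'-\mu_3^2P''. \tag{2.3}$$

If $P$ has degree at most $m/2$, then $P(\theta)$ has a continuous unbiased estimate, $k_P$, obtained by replacing $\theta^j$ by $\prod_{i\le j}[(X_{2i-1}-X_{2i})^2/2]$.

**Lemma 2.2.** *If $\deg P\le m/2$, then $nE_F[(S(\mathbf z,\mathbf X)-c\theta)k_P]=\mathcal KP$.*

**Proof.** By translation we may assume $\mu=0$. Apply (2.1) with $G=P(\theta)$ at $\beta=\gamma=0$, where $\theta_\beta=\mu_3$, $\theta_{\beta\beta}=\mu_4-3\theta^2$ and $\theta_\gamma=\mu_4-\theta^2$. ■

Let $s=\mu_3/\theta$ and $h=\mu_4/\theta-\theta-s^2$, with $s=h=0$ if $\theta=0$. The Cauchy–Schwarz inequality for $X-\mu$ and $(X-\mu)^2-\theta$ gives Pearson's inequality, $h\ge0$. In this notation, for every integer $j\ge0$,

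$$\mathcal K\theta^j=\theta^j\big[nS_\mu+(m(n-1)+2j-nc)\theta+j(n-j)s^2-2jCs+j(n-1)h\big]. \tag{2.4}$$

## 3. Reduction to a Bayes Problem.

For compact $I$, the class $\mathcal F_I$ is compact under weak convergence. We call a probability measure $\pi$ on $\mathcal F_I$ a *$c$-prior for $\mathbf z$* if

$$\int E_F[(S(\mathbf z,\mathbf X)-c\theta)k(\mathbf X)]\,d\pi(F)=0 \tag{3.1}$$

for every continuous $k$ on $I^m$. This says that $S(\mathbf z,\mathbf X)/c$ is the Bayes estimate of $\theta$ based on $\mathbf X$. By Lemma 2.2, such a prior satisfies

$$\int\mathcal KP\,d\pi=0\qquad\text{whenever }\deg P\le m/2. \tag{3.2}$$

We say that $\delta_c$ is *strictly dominated* on a class if some estimator has smaller risk at every nondegenerate member and equal risk at every degenerate one.

**Theorem 3.1.** *Let $n\ge3$. If there is no $c$-prior for $\mathbf z=(-1,1)$ on $\mathcal F_{[-1,1]}$, then $\delta_c$ is strictly dominated on $\mathcal F_{[0,1]}$. The same holds with the two classes replaced by $\mathcal F_{\{-1,1\}}$ and $\mathcal F_{\{0,1\}}$.*

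**Proof.** For a sample $\mathbf U=(U_3,\dots,U_n)$ from $H$, put

$$f_k(H)=E_H[(S(-1,1,\mathbf U)/c-\theta(H))\,k(\mathbf U)].$$

As $k$ ranges over the continuous functions, the $f_k$ form a linear space of continuous functions on $\mathcal F_{[-1,1]}$. If this space missed the open cone of strictly positive functions, the Hahn–Banach and Riesz theorems would give a probability measure annihilating it, which would be a $c$-prior. Hence there is a $k$ with $f_k\ge1$ on $\mathcal F_{[-1,1]}$.

Let $u^*$ be the point of $[-1,1]$ nearest to $u$, and extend $k$ by $k(\mathbf u)=k(\mathbf u^*)$, coordinatewise. For any $H$ with bounded support, let $H^*$ be the law of $U_3^*$ and let $e^2=E(U_3-U_3^*)^2$. Since $\sqrt S$ and the standard deviation are seminorms, $|f_k(H)-f_k(H^*)|$ is at most a constant times $e+e^2$. Thus there is a $K_1$, not depending on $H$, with

$$f_k(H)\ge\tfrac12-K_1e^2. \tag{3.3}$$

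Now take a sample of size $n$ from $F\in\mathcal F_{[0,1]}$. For $D\ge2$ to be chosen, let

$$L=\frac{|X_1-X_2|}2,\qquad U_i=\frac{X_i-(X_1+X_2)/2}{L},\qquad g=L^Dk(U_3,\dots,U_n),$$

with $g=0$ if $L=0$. Let $T$ be half the range of $X_1,X_2,X_3$, so that $L|U_3-U_3^*|=2(T-L)$. Conditioning on $X_1,X_2$ and using (3.3), we find

$$E[(\delta_c-\theta)g]\ge\tfrac12EL^{D+2}-4K_1E[L^D(T-L)^2].$$

Since $t^D(1-t)^2\le4/D^2$ on $[0,1]$, we have $L^D(T-L)^2\le4T^{D+2}/D^2$. Also $ET^{D+2}\le3EL^{D+2}$, because $T$ is the largest of three variables distributed as $L$. Taking $D^2\ge192K_1$, we obtain

$$E[(\delta_c-\theta)g]\ge\tfrac14EL^{D+2}\qquad\text{for all }F\in\mathcal F_{[0,1]}.$$

Finally, $L\le1$ gives $Eg^2\le(\sup k^2)EL^{D+2}$. By (1.2), $\delta_c-\epsilon g$ strictly dominates $\delta_c$ for small $\epsilon>0$. The Bernoulli case is the same, with $e=0$. ■

The number of fixed observations can be increased by conditioning.

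**Lemma 3.1.** *Suppose there is a $c$-prior for $(-1,1)$ on $\mathcal F_{[-1,1]}$, and let $1\le r<n/2$. Then there is a $c$-prior on $\mathcal F_{[-1,1]}$ for some list*

$$\mathbf z=(a_1,b_1,\dots,a_r,b_r),\qquad a_i\le-1,\quad b_i\ge1. \tag{3.4}$$

**Proof.** Let $\pi$ be a $c$-prior for any list $\mathbf z$, and let $[a,b]$ be the smallest closed interval carrying $\int F\,d\pi$. Then $\pi$ is concentrated on $\mathcal F_{[a,b]}$. Let $x$ be either endpoint, put $\phi(t)=(\epsilon-|t-x|)^+$, and let $\pi_\epsilon$ have density proportional to $\int\phi\,dF$ with respect to $\pi$. Applying (3.1) to $\phi(X_1)k(X_2,\dots,X_m)$ shows that $\pi_\epsilon$ satisfies (3.1) for the list $(\mathbf z,x)$ with an error $O(\epsilon)$. Any weak limit point as $\epsilon\to0$ is a $c$-prior for $(\mathbf z,x)$ on $\mathcal F_{[a,b]}$.

Starting from $(-1,1)$, do this $2r-2$ times, using left and right endpoints alternately. The intervals are nested. The interval of the final prior is nondegenerate, since (3.1) with $k=1$ gives $\int\theta\,d\pi>0$. Map it affinely onto $[-1,1]$. ■

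## 4. Inadmissible Divisors.

In this section we show that (3.2) has no solution for certain $c$. We write $M_j=\int\theta^j\,d\pi$, and note that $0\le\theta\le1$ on $\mathcal F_{[-1,1]}$. The letter $K$ denotes absolute constants, not always the same.

We shall use Markov's inequality: a polynomial $Q$ of degree at most $n$ satisfies $\|Q'\|\le n^2\|Q\|$ in the supremum norm on $[-1,1]$. On $[0,1]$ the factor is $2n^2$. See Borwein and Erdélyi (1995).

### 4.1 Divisors below $n+1$.

We first show that (3.2) nearly holds for a power well beyond $m/2$.

**Lemma 4.1.** *Let $c\le2n$ and $1\le r\le n/4$, and let $\pi$ be a $c$-prior on $\mathcal F_{[-1,1]}$ for a list (3.4). Then*

$$\Big|\int\mathcal K\theta^{n-r}\,d\pi\Big|\le Kn^4(9/4)^r\lambda^n .$$

**Proof.** Put $N=n-r$ and $d=\lfloor m/2\rfloor=\lfloor n/2\rfloor-r$. With $\theta=(1+\cos\varphi)/2$,

$$\theta^N=4^{-N}\sum_{i=-N}^N\binom{2N}{N+i}\cos i\varphi ,$$

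and $\cos i\varphi$ is a polynomial of degree $|i|$ in $\theta$. Let $Q$ be the sum of the terms with $|i|>d$. By (3.2), $\int\mathcal K\theta^Nd\pi=\int\mathcal KQ\,d\pi$. On $[0,1]$,

$$|Q|\le2\cdot4^{-N}\sum_{i>d}\binom{2N}{N+i}\le2\cdot4^{-N}\,\frac{(1+3)^{2N}}{3^{N+d+1}}\le2(9/4)^r\lambda^n ,$$

since $N+d+1\ge3n/2-2r$.

It remains to bound the coefficients in (2.3). Equation (3.2) with $P=1$ reads

$$n\int S_\mu\,d\pi=(nc-m(n-1))M_1, \tag{4.1}$$

so that $\int S_\mu\,d\pi\le2n$. Since $S_\mu\ge C^2/(2r)-C^2/n\ge C^2/n$, we also have $\int|C|\,d\pi\le2n$. The absolute values of the coefficients of $Q$, $Q'$ and $Q''$ therefore have integrals at most $Kn^2$, $Kn$ and $K$. Markov's inequality completes the proof. ■

**Theorem 4.1.** *There is an absolute constant $K$ such that, for all $n\ge2$, $\delta_c$ is strictly dominated on $\mathcal F_{[0,1]}$ whenever $0<c<n+1-K\lambda^ne^{2\sqrt n}$.*

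**Proof.** By enlarging $K$, we may assume $n\ge20$. Then $r=\lceil\sqrt n\rceil\le n/4$. Suppose $c<n+1$ and $\delta_c$ is not strictly dominated. Theorem 3.1 and Lemma 3.1 give a $c$-prior $\pi$ for a list (3.4).

Take $j=N=n-r$ in (2.4). We have $m(n-1)+2N=n(n+1)-2rn$, while $h\ge0$ and $rs^2-2Cs\ge-C^2/r$. Hence

$$\mathcal K\theta^N\ge n\theta^N\big[A-C^2/r-2r\theta\big]+n(n+1-c)\theta^{N+1}.$$

The bracket is nonnegative. Indeed, $E(X-a_i)(b_i-X)\ge0$ gives $\theta\le(\mu-a_i)(b_i-\mu)$, so that

$$A-2r\theta\ge\sum_{i=1}^r(a_i+b_i-2\mu)^2\ge C^2/r .$$

It follows from Lemma 4.1 that

$$(n+1-c)M_{N+1}\le Kn^3(9/4)^r\lambda^n. \tag{4.2}$$

Next, $S_\mu\ge\sum(b_i-a_i)^2/2\ge2r$ and $nc-m(n-1)\le2n(r+1)$. Thus (4.1) gives $M_1\ge r/(r+1)$, and by Jensen's inequality

$$M_{N+1}\ge M_1^n\ge e^{-n/r}\ge e^{-\sqrt n}.$$

Since $\log(9/4)<1$, (4.2) yields $n+1-c\le K\lambda^ne^{2\sqrt n}$. ■

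### 4.2 Divisors not exceeding $n$.

For the rest of Section 4, take $\mathbf z=(-1,1)$ and $J=\lfloor n/2\rfloor-1$, and put $y=1-\theta$. Then $C=-2\mu$, and (2.4) becomes $\mathcal K\theta^j=\theta^j(B_j-\kappa_j\theta)$, where

$$B_j=2ny+(2n-4)\mu^2+4j\mu s+j(n-j)s^2+j(n-1)h,$$

$$\kappa_j=n(c-n)+n-2-2j.$$

A $c$-prior therefore satisfies

$$\int\theta^jB_j\,d\pi=\kappa_jM_{j+1},\qquad j=0,\dots,J. \tag{4.3}$$

**Theorem 4.2.** *If $n\ge6$ and $c\le n$, then $\delta_c$ is strictly dominated on $\mathcal F_{[0,1]}$.*

**Proof.** By Theorem 3.1, it suffices to derive a contradiction from (4.3). Minimizing over $s$ shows that for $j\le J$,

$$B_j\ge2ny+\Big(2n-4-\frac{4j}{n-j}\Big)\mu^2\ge2ny. \tag{4.4}$$

Consequently,

$$2nM_j\le(2n+\kappa_j)M_{j+1}. \tag{4.5}$$

Thus $M_0,\dots,M_{J+1}$ are positive, and (4.3) gives $\kappa_J\ge0$.

Let $n$ be even. Then $\kappa_J=n(c-n)$, so $c=n$ and $\kappa_J=0$. By (4.3) and (4.4), $\theta\in\{0,1\}$ almost surely. If $\theta=1$, then $F$ is the symmetric distribution on $\{-1,1\}$ and every $B_j$ vanishes. Since $J-1\ge1$, equation (4.3) at $j=J-1$ reads $0=2M_J$, a contradiction.

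Let $n\ge7$ be odd. We claim that for every $F\in\mathcal F_{[-1,1]}$,

$$B_{J-2}B_J\ge.68\,B_{J-1}^2. \tag{4.6}$$

Write $B=B_{J-2}$ and $a=6s^2+4\mu s+(n-1)h$. Then $B_{J-1}=B+a$ and $B_J=B+2a-2s^2$. From (4.4) and $\mu^2\le y$ we have

$$B\ge2ny+10\mu^2\ge24\mu^2.$$

With $t=s+\mu$, the inequality $E(1-X^2)(X-\mu)^2\ge0$ gives $t^2+h\le y$; this also holds when $\theta=0$. Therefore

$$a\le(n-1)y-8\mu t+2\mu^2\le(n+3)y+6\mu^2\le\tfrac57B,$$

$$a\ge4s^2-2\mu^2\ge4s^2-\tfrac1{12}B .$$

If $B=0$, then $a=0$ and (4.6) is trivial. Otherwise $x=a/B$ lies in $[-1/12,\,5/7]$, and

$$B_J/B\ge\tfrac{23}{24}+\tfrac32x\ge.68(1+x)^2 .$$

The last inequality holds at both ends of the interval, and so throughout by convexity. This proves (4.6).

By (4.3), (4.6) and the Cauchy–Schwarz inequality,

$$.68\le\frac{\kappa_{J-2}\,\kappa_J}{\kappa_{J-1}^2}\cdot\frac{M_{J-1}M_{J+1}}{M_J^2}.$$

Here $2\le\kappa_{J-1}\le3$, so the first factor, which equals $1-4/\kappa_{J-1}^2$, is at most $5/9$. By (4.5) and $M_{J+1}\le M_J$, the second is at most $17/14$. Their product is at most $85/126<.68$, a contradiction. ■

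### 4.3 The Bernoulli Problem.

When only Bernoulli distributions are allowed, the moment conditions restrict $c$ from both sides.

**Theorem 4.3.** *There are absolute constants $K$ and $n_0$ such that, if $n\ge n_0$ and $\delta_c$ is admissible on $\mathcal F_{\{0,1\}}$, then $|c-n-1|\le n^K\lambda^n$.*

**Proof.** By Theorem 3.1 there is a $c$-prior on $\mathcal F_{\{-1,1\}}$. On this class $y=\mu^2$, $s=-2\mu$ and $h=0$. With $v=n-2-2j$ and $\Delta=n(c-n)$, we get $B_j=(n^2-v^2)y$ and $\kappa_j=\Delta+v$. Thus (4.3) shows that the moments are positive and that

$$\frac{M_j}{M_{j+1}}=\rho(v):=1+\frac{\Delta+v}{n^2-v^2}=\frac{nc-v(v-1)}{n^2-v^2},\qquad j\le J. \tag{4.7}$$

We first show that $\Delta\le Kn$, and may assume $\Delta\ge0$. Let $\ell=3$ for even $n$ and $\ell=4$ for odd $n$. Put $u_i=M_{J+1-i}$ and $\rho_i=u_{i+1}/u_i=\rho(\ell-3+2i)$. The $3\times3$ Hankel matrix of $u_0,\dots,u_4$ is a Gram matrix, so its determinant is nonnegative. Multiplying the determinant by $u_2$ gives

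$$(u_0u_2-u_1^2)(u_2u_4-u_3^2)\ge(u_1u_3-u_2^2)^2,$$

or equivalently

$$\rho_2(\rho_1-\rho_0)(\rho_3-\rho_2)\ge\rho_0(\rho_2-\rho_1)^2. \tag{4.8}$$

Now $\rho_2/\rho_0=1+O(n^{-2})$ uniformly in $\Delta\ge0$, and

$$\rho(v+1)-\rho(v-1)=\frac{2V(v)}{(n^2-(v+1)^2)(n^2-(v-1)^2)},$$

where $V(v)=n^2+2v\Delta+v^2-1$. So (4.8) gives $V(\ell-2)V(\ell+2)\ge(1-Kn^{-2})V(\ell)^2$. The left side equals $(V(\ell)+4)^2-16(\Delta+\ell)^2$, and $n^2\le V(\ell)\le n^2+8\Delta+15$. Hence $\Delta\le KV(\ell)/n$, and so $\Delta\le Kn$ for large $n$.

It now follows from (4.7) that $M_j/M_{j+1}\le1+K/(j+1)$ for $j\le J$. These ratios are nonincreasing in $j$, so the bound extends to all $j<n$ with a larger $K$. Thus $M_n\ge n^{-K}$. On the Bernoulli class, $\mathcal K\theta^{n-1}=-n\eta\theta^n$, and the result follows from Lemma 4.1 with $r=1$. ■

## 5. Admissible Divisors.

To prove admissibility, we show that for every finite set $\mathcal X$, an estimator as good as $\delta_c$ on $\mathcal F_{\mathcal X}$ agrees with $\delta_c$ on $\mathcal X^n$. Since every sample lies in a finite set, this gives admissibility on $\mathcal F_{[0,1]}$, on $\mathcal F_{\{0,1\}}$, and on the class of all distributions with finite fourth moment.

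Suppose the assertion fails. By (1.2), there is a nonzero $g$ on $\mathcal X^n$ with

$$2E_F[(\delta_c-\theta)g]\ge E_Fg^2\qquad\text{for all }F\in\mathcal F_{\mathcal X}. \tag{5.1}$$

Averaging $g$ over permutations preserves the left side, which is positive for some $F$, and does not increase the right side. So we may take $g$ symmetric. We may also take $\mathcal X$ minimal, so that $g$ vanishes on every sample that omits a point of $\mathcal X$. The set $\mathcal X$ has at least two points, since $\delta_c=\theta=0$ for degenerate $F$. After an affine change, its extreme points are $-1$ and $1$, and we call the others interior. These conventions are in force for the rest of the section.

**Lemma 5.1.** *There are a list $\mathbf z$ of $n-m$ interior points, with $m\ge2$, and a nonzero function $\xi$ on $\{0,\dots,m\}$, with $\xi(0)=\xi(m)=0$, such that*

$$2E[(S(\mathbf z,\mathbf Y)/c-\theta)\,\xi(W)]\ge E\xi(W)^2 \tag{5.2}$$

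*for every distribution on $\{-1,1\}$. Here $\mathbf Y$ is a sample of size $m$ from that distribution, $\theta$ is its variance, and $W$ is the number of $+1$'s in $\mathbf Y$.*

**Proof.** Number the interior points. Among the samples with $g\ne0$, choose the lexicographically smallest vector $(w_1,w_2,\dots)$ of their multiplicities. Let $\mathbf z$ be the corresponding list, and let $\xi(W)=g(\mathbf z,\mathbf Y)$. In (5.1), give mass $\epsilon_i$ to the $i$th interior point and the remaining mass to the given distribution on $\{-1,1\}$. Divide by $\prod\epsilon_i^{w_i}$, and let $\epsilon_1\to0$, then $\epsilon_2\to0$, and so on. The limit is a positive multiple of (5.2). ■

### 5.1 Divisors near $n+1$.

The constant $\lambda$ enters through the following lemma, in which $\|\cdot\|$ is the supremum norm on $[-1,1]$.

**Lemma 5.2.** *If $G(\mu)$ is a polynomial of degree at most $n$ and $q=(1-\mu^2)G'+2n\mu G$, then $\|G\|\le6\lambda^{-n}\|q\|$.*

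**Proof.** The derivative of $G/(1-\mu^2)^n$ is $q/(1-\mu^2)^{n+1}$. For $0\le\mu<1$,

$$(1-\mu^2)^n\int_0^\mu\frac{dt}{(1-t^2)^{n+1}}\le(1-\mu^2)\int_0^\mu\frac{1+t^2}{(1-t^2)^2}\,dt=\mu .$$

Negative $\mu$ is similar, so $\|G\|\le|G(0)|+\|q\|$.

To bound $G(0)$, integrate along the imaginary axis, on which $G/(1-\mu^2)^n$ tends to zero. Bernstein's inequality for the growth of a polynomial of degree at most $n+1$ (see Borwein and Erdélyi (1995)) states that $|q(it)|\le\|q\|(t+\sqrt{1+t^2})^{n+1}$ for $t\ge0$. Hence

$$|G(0)|\le\|q\|\int_0^\infty\psi(t)^{n+1}dt,\qquad\psi(t)=\frac{t+\sqrt{1+t^2}}{1+t^2}.$$

The maximum of $\psi$ is $1/\lambda$, attained at $t=1/\sqrt3$, and $\psi^2\le4/(1+t^2)$. The integral is thus at most $2\pi\lambda^{1-n}<5\lambda^{-n}$. ■

**Theorem 5.1.** *If $n\ge2$ and $|c-n-1|\le\lambda^n/(200n^4)$, then $\delta_c$ is admissible on $\mathcal F_{[0,1]}$, on $\mathcal F_{\{0,1\}}$, and on the class of all distributions with finite fourth moment.*

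**Proof.** We derive a contradiction from (5.1), in two cases.

*Case 1: some interior point $x$ has $u=1-x^2>2|\eta|$.* Take any $F$ with support exactly $\mathcal X$, and let $G(\beta,\gamma)$ be the expectation of $g$ under $F_{\beta,\gamma}$. By (2.2) and (5.1),

$$nG_\gamma\ge(2n\mu G+G_\beta)_\beta+n\eta\theta G. \tag{5.3}$$

Let $p_-,p_+,p_x$ be the masses of $F_{\beta,\gamma}$ at $-1,1,x$. Taking ratios of these masses, we find, with constants depending on $F$,

$$p_-p_+=O(e^{-2|\beta|}),\qquad p_x=O(e^{-u\gamma}),\qquad\min(p_-,p_+)=O(e^{u\gamma}).$$

Now $G$ is a combination of monomials in the masses, each divisible by $p_-p_+p_x$. Each derivative of such a monomial is a bounded multiple of it. Therefore $G$ and its first two derivatives are

$$O(e^{-|\beta|-u|\gamma|/2}). \tag{5.4}$$

Let $I^-(\gamma)=\int\max(-G,0)\,d\beta$. This function is absolutely continuous, with derivative $-\int_{G<0}G_\gamma\,d\beta$ almost everywhere. On each component interval of $\{\beta:G<0\}$, the integral of $(2n\mu G+G_\beta)_\beta$ is nonnegative. This is because $G$ vanishes at both ends, finite or infinite, while $G_\beta\le0$ at the left end and $G_\beta\ge0$ at the right.

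Since $\theta\le1$, (5.3) now gives $(I^-)'\le|\eta|I^-$. Thus $e^{-|\eta|\gamma}I^-(\gamma)$ is nonincreasing. By (5.4) it tends to zero as $\gamma\to-\infty$. Hence $I^-=0$, that is, $G\ge0$.

Next let $I(\gamma)=\int G\,d\beta$. By (5.3), $I'\ge-|\eta|I$. So $e^{|\eta|\gamma}I(\gamma)$ is nondecreasing, and by (5.4) it tends to zero as $\gamma\to+\infty$. Hence $G\equiv0$. By (2.2), the left side of (5.1) vanishes at $F$, so $g=0$ on $\mathcal X^n$, a contradiction.

*Case 2: every interior point has $1-x^2\le2|\eta|$.* This includes the case of no interior points. Take $\mathbf z$ and $\xi$ from Lemma 5.1, and let $\ell_+$ and $\ell_-$ be the numbers of positive and negative entries of $\mathbf z$. Put

$$U=\sum(1-z_i^2),\qquad\tau=\sum z_i-(\ell_+-\ell_-),$$

so that $|\tau|\le U\le2n|\eta|\le1$. With $w=W+\ell_+$,

$$nS(\mathbf z,\mathbf Y)=n^2-nU-(2w-n+\tau)^2 .$$

Let the $Y_i$ have mean $\mu$, so that $\theta=1-\mu^2$, and let $p=(1+\mu)/2$. The polynomial

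$$G(\mu)=p^{\ell_+}(1-p)^{\ell_-}E\xi(W)$$

is a nonzero combination of the $p^w(1-p)^{n-w}$ with $0<w<n$. The operator $\mathcal T=\theta\,d/d\mu+n\mu$ multiplies $p^w(1-p)^{n-w}$ by $2w-n$. Therefore (5.2) implies

$$[\,n^2-nU-(\mathcal T+\tau)^2-nc\theta\,]\,G\ge0 .$$

With $q$ as in Lemma 5.2, direct calculation gives $[n^2-\mathcal T^2-n(n+1)\theta]G=-\theta q'$. So on $(-1,1)$,

$$q'\le-(nU+\tau^2+2n\tau\mu)\,G/\theta-2\tau G'-n\eta G .$$

Since $G(\pm1)=0$, we have $\|G/\theta\|\le\|G'\|\le n^2\|G\|$. It follows that $q'\le10n^4|\eta|\,\|G\|$. Since $q(\pm1)=0$, this one-sided bound gives $\|q\|\le20n^4|\eta|\,\|G\|$. By Lemma 5.2,

$$\|G\|\le120\,n^4\lambda^{-n}|\eta|\,\|G\|\le.6\,\|G\|,$$

which contradicts $G\ne0$. ■

This completes the proof of (1.1).

### 5.2 Samples of Size at most Five.

For small $n$, the only requirement is that the estimate never exceed the largest possible variance.

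**Theorem 5.2.** *For $n=2,3,4,5$, the estimate $\delta_c$ is admissible on $\mathcal F_{[0,1]}$ if and only if $c\ge2,\ 8/3,\ 4,\ 24/5$, respectively.*

**Proof.** The maximum of $S$ on $[0,1]^n$ is $\lfloor n^2/4\rfloor/n$, attained at a sample of zeros and ones. The stated condition thus says that $\delta_c\le1/4$ always. If it fails, $\min(\delta_c,1/4)$ dominates $\delta_c$.

Suppose it holds and (5.1) has a nonzero solution. Take $\mathbf z$ and $\xi$ from Lemma 5.1. For $0<w<m$, let $d(w)$ be the value of $S(\mathbf z,\mathbf Y)/c$ when $W=w$, and let $t=\max d(w)$. On the scale $[-1,1]$ we have $0<d(w)\le t\le1$.

Let $p=P(Y_1=1)$. Dividing (5.2) by $p$ and letting $p\to0$ gives $2d(1)\xi(1)\ge\xi(1)^2$, so $\xi(1)\ge0$. Similarly $\xi(m-1)\ge0$.

Other values of $w$ occur only when $m=4$ and $w=2$, or when $m=5$ and $w=2,3$. In the first case $|\sum z_i|\le1$, and in the second $\mathbf z$ is empty. These $w$ therefore minimize $|\sum z_i+2w-m|$, so that $d(w)=t$. Hence $(d(w)-t)\xi(w)\le0$ for all $0<w<m$.

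Now choose $p\in(0,1)$ so that $\theta=t$. The left side of (5.2) is at most zero and the right side is positive, a contradiction. ■

In particular, for $n\le5$ the multiples of the sample variance that Ferguson and Kuo found to be minimax under the loss $(\delta-\theta)^2/\theta$ are admissible in the full nonparametric problem on $[0,1]$, since their divisors are at least $n$.
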